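\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}
\allowdisplaybreaks
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ncal}{\mathcal{N}}
\newcommand{\Rcal}{\mathcal{R}}
\newcommand{\Lcal}{\mathcal{L}}
\newcommand{\Hcal}{\mathcal{H}}
\newcommand{\Ecal}{\mathcal{E}}
\newcommand{\Dcal}{\mathcal{D}}
\newcommand{\Tcal}{\mathcal{T}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\hel}{\mathsf{h}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\KF}{\mathrm{KF}}
\DeclareMathOperator*{\argmax}{argmax}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}

\title{Learning the Optimal Policy in Partially Observable\\ Contextual Bandits with Linear Payoffs}
\author{Claude}
\date{Autonomous unpublished manuscript}

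\begin{document}
\maketitle

\begin{abstract}
In a partially observable contextual bandit, rewards are linear in a hidden context that follows an unknown linear Gaussian system. The regret bound of Zeng, Bhatt, Koppel and Ganesh for this problem contains the cumulative error of the context estimates, which necessarily grows linearly in the horizon $T$. For stable dynamics we replace that term by the smallest one possible.
(i) We give an algorithm whose regret is within $\tO(\sqrt T)$ of that of the \emph{optimal policy for the known model}. This policy may filter with past rewards and may choose arms for the information they reveal. The bound needs no observability or excitation condition and does not involve the latent dimension.
(ii) The algorithm relies on exact planning. We also give a variant with polylogarithmic cost per round that is within $\tO(\sqrt T)$ of the Kalman filter policy based on the observations alone.
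(iii) We show that the rate $\sqrt T$ cannot be improved and that the two benchmarks can differ by $\Omega(T)$.
\end{abstract}

\section{Introduction}
We ask how well a decision maker can do when the context that determines its rewards is hidden and evolves over time. A trader who chooses among strategies sees only a few indicators of the state of the market. The profit of the chosen strategy is one more indicator, so today's choice also determines what will be known tomorrow.

We work in the model of Zeng et al.\ \cite{zeng}. For $t=1,\dots,T$, a latent context $x_t\in\R^d$, an observation $y_t\in\R^k$ and the rewards of $K\ge2$ arms are generated by
\begin{align}
x_{t+1}&=Dx_t+\epsilon_t, & \epsilon_t&\sim\Ncal(0,Q),\label{eq:x}\\
y_t&=Ax_t+\nu_t, & \nu_t&\sim\Ncal(0,\Sigma),\\
r_t(a)&=\langle x_t,\mu_a\rangle+\omega_t(a), & \omega_t(a)&\sim\Ncal(0,\sigma^2).\label{eq:r}
\end{align}
The noises are independent, $Q\succ0$, $\Sigma\succeq0$, $\sigma>0$, and $A$ has rank $k$ with $1\le k<d$. All parameters, including $d$, are unknown. In round $t$ the decision maker sees $y_t$, picks an arm $a_t$, and sees $r_t=r_t(a_t)$. A \emph{policy} is any rule, possibly randomized, that picks $a_t$ from what has been seen so far. As in \cite{zeng}, regret is measured against the best arm for the true context:
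\[
\Rcal(T)=\sum_{t=1}^T\Big(\max_a\langle x_t,\mu_a\rangle-\langle x_t,\mu_{a_t}\rangle\Big).
\]

The algorithm \texttt{EMKF-Bandit} of \cite{zeng} computes estimates $\hat x_t$ from $y_1,\dots,y_t$ and passes them to Thompson sampling. Its analysis assumes bounded parameters, contexts and estimates, and linear growth of the smallest eigenvalue of the design matrix of every arm. The main theorem there states that, with high probability,
\begin{equation}\label{eq:old}
\Rcal(T)\le\tO\big(d^{3/2}\sqrt T\big)+O\Big(\sqrt{d\ln T}\,\sum_{t=1}^T\|x_t-\hat x_t\|\Big).
\end{equation}
The last sum has expectation $\Omega(T)$ for every instance and every estimator, and some linear regret is in general unavoidable (Theorem~\ref{thm:lower}). The smallest term that could take its place is
\[
\Rcal^\star(T)=\inf_\pi\E^\pi\,\Rcal(T),
\]
where the infimum is over all policies, including those designed with full knowledge of the parameters and of $T$.

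\medskip
\noindent\textbf{Main Contributions}: Our algorithm \texttt{Cov-OMLE} achieves
\[
\Rcal(T)\le\Rcal^\star(T)+\tO(\sqrt T)
\]
with high probability for every stable system (Theorem~\ref{thm:main}). The leading term is exact, and the order of the second term is optimal up to logarithms.

The difficulty is that a filter which uses rewards has gains that depend on the whole sequence of past arms. It has no steady state, so the usual reduction to a linear bandit is unavailable. Two arguments take its place. The first shows that the value of the information in a history is bounded by a polynomial in the problem constants. It works by slowly rotating a simulated copy of the process into the real one. The second shows that, after a short uniform exploration, the statistical distance between two models under any adaptive policy is nearly a Euclidean seminorm of the difference of their autocovariances.

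\texttt{Cov-OMLE} is not computationally efficient. We therefore also analyze a simple method, \texttt{Lag-UCB}, which competes with a weaker benchmark. In expectation, it already removes the factor $\sqrt{d\ln T}$ and the eigenvalue assumption from \eqref{eq:old}, for all observation-based estimators at once (Theorem~\ref{thm:fast}).

\medskip
\noindent\textbf{Most Relevant Works}: Apart from \cite{zeng}, the closest papers are \cite{ghs,trella,listoltz,park}. Gornet, Hosseinzadeh and Sinopoli \cite{ghs} study essentially \eqref{eq:x}--\eqref{eq:r} for observable, marginally stable systems. They regress rewards on a window of observations and measure regret against the true context. They keep rewards out of the filter, noting that a steady-state filter would otherwise not exist. Trella et al.\ \cite{trella} do filter with rewards, for a scalar autoregressive state about which all arms are equally informative. Their regret is sublinear when the state noise is small relative to $T$. Li and Stoltz \cite{listoltz} treat a finite hidden Markov chain with state-dependent rewards. They obtain regret $\tO(T^{7/8})$ against an oracle whose beliefs use the contexts only, which is the analogue of our weaker benchmark. Park and Faradonbeh \cite{park} prove instance-dependent polylogarithmic regret for latent contexts that are independent over time, where no filtering is needed. They also remark that regret against the true context is linear. We know of no earlier sublinear bound on $\Rcal(T)-\Rcal^\star(T)$ for \eqref{eq:x}--\eqref{eq:r}.

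\medskip
\noindent\textbf{Other Related Literature}: Regret against the optimal history-dependent policy has been studied for finite state spaces. The rate $\sqrt T$ is known for restless Markov bandits \cite{ortner}. For regime switching bandits and average-reward POMDPs, the rate $T^{2/3}$ was obtained in \cite{zhou,xiong} and improved to $\sqrt T$ in \cite{russo1,russo2}. These POMDP results rely on positivity and rank conditions on finite transition and observation matrices, and they do not cover our model.

Several of our tools are borrowed. Optimism over likelihood-based confidence sets is the OMLE method of Liu et al.\ \cite{omle}. Exploring first, so that a nonlinear problem becomes almost linear, follows Jun et al.\ \cite{jun}. The slow rotation is modeled on the spin-wave argument of statistical mechanics \cite{pfister}. \texttt{Lag-UCB} combines the window regression of \cite{ghs,tsiamis}, the linear bandit analysis of \cite{aps}, and the interleaving device of \cite{wo}.

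\section{Cov-OMLE Framework}
We never estimate the context. Put $m=k+K$ and
\[
z_t=(y_t,r_t(1),\dots,r_t(K))\in\R^m .
\]
A policy reads $k+1$ coordinates of $z_t$ in each round and earns the last one it reads. In the stationary regime $z$ is a centered Gaussian process, so the decision problem is determined by the autocovariances $\Gamma(h)=\E z_{t+h}z_t^\top$.

The algorithm takes as input $T\ge2$, a confidence level $\delta\in(0,1/2]$, a condition number $\kappa\ge1$ and a correlation time $\tau\ge1$. The last two are specified in Section~\ref{sec:regret}. With $c_0$ a sufficiently large absolute constant, set
\begin{gather*}
q=\lceil c_0\ln(\kappa\tau mT/\delta)\rceil,\qquad H=\lceil\tau q\rceil,\qquad B=2\sqrt q,\qquad p=(H+1)m^2,\qquad \beta=3pq,\\
n_0=\lceil10^6\kappa^2m^3H^2q^3\sqrt T\,\rceil,\qquad L=\lceil\sqrt T/m\rceil .
\end{gather*}

\subsection{Known Transition Model}
A \emph{model} is an autocovariance sequence $\theta=(\Gamma_\theta(h))_{h\in\mathbb Z}$. We write $C_\theta$ for the block Toeplitz covariance matrix that it assigns to $(z_1,\dots,z_n)$; the length $n$ will be clear from the context. Let $\bar r_t$ be $r_t$ clipped to $[-B,B]$, and define
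\[
U_\theta(n)=\max_\pi\E^\pi_\theta\sum_{t=1}^n\bar r_t .
\]
Clipping affects only the objective: policies still observe $r_t$. There are finitely many arms, so backward induction gives a deterministic policy that attains the maximum. We denote this policy for $n=L$ by $\pi_\theta$.

\subsection{Unknown Transition Model}
Let $\Theta$ be the set of models such that $\Gamma_\theta(h)=0$ for $|h|>H$, all entries are integer multiples of $e^{-q}$, and
\begin{equation}\label{eq:class}
(2\kappa)^{-1}I\preceq C_\theta\preceq2I\qquad\text{for every length } n .
\end{equation}
Then $|\Theta|\le(4e^q+1)^p$, so $|\Theta|e^{-\beta}\le e^{-q}$. Suppose that a vector $o$ of coordinates of $z$ is read during a stretch of rounds. The \emph{log-likelihood} of $\theta$ on that stretch is the logarithm of the $\Ncal(0,M_\theta)$ density at $o$, where $M_\theta$ is the principal submatrix of $C_\theta$ on the coordinates read.

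Algorithm~\ref{alg} first explores uniformly. It then plays in blocks, each time following the most optimistic model that is still plausible. Short pauses make the blocks nearly independent.

\begin{algorithm}[ht]
\caption{\texttt{Cov-OMLE} (stopped after $T$ rounds)}\label{alg}
\begin{algorithmic}[1]
\STATE Pull independent uniformly random arms for $n_0$ rounds. Let $\Lcal_0(\theta)$ be the log-likelihood.
\STATE Set $\Theta_0=\{\theta\in\Theta:\Lcal_0(\theta)\ge\max_{\Theta}\Lcal_0-\beta\}$ and $\Lcal_1\equiv0$.
\FOR{$j=1,\dots,J=\lfloor(T-n_0)/(L+H)\rfloor$}
\STATE Set $\Theta_j=\{\theta\in\Theta_0:\Lcal_j(\theta)\ge\max_{\Theta_0}\Lcal_j-\beta\}$ and choose $\theta_j\in\argmax_{\theta\in\Theta_j}U_\theta(L)$.
\STATE Pull arm $1$ for $H$ rounds and discard the data.
\STATE Run $\pi_j=\pi_{\theta_j}$ for $L$ rounds, starting from an empty history.
\STATE Add the log-likelihood of these $L$ rounds to $\Lcal_j$ to obtain $\Lcal_{j+1}$.
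\ENDFOR
\STATE Pull arm $1$ in the remaining rounds.
\end{algorithmic}
\end{algorithm}

\subsection{A Variant without Planning}
Let $W_0=\lceil4\kappa q\rceil H$, $w=2W_0$ and $Y_t=(y_{t-w+1},\dots,y_t)\in\R^{kw}$. \texttt{Lag-UCB} pulls arm $1$ while $t<w$. It assigns the later rounds cyclically to $w+H$ learners that share no data. For each arm $a$, a learner keeps
\[
\Lambda_a=I+\sum_sY_sY_s^\top,\qquad \hat g_a=\Lambda_a^{-1}\sum_sY_sr_s ,
\]
with sums over its own earlier pulls of $a$. It picks the arm that maximizes $\hat g_a^\top Y_t+\rho\|Y_t\|_{\Lambda_a^{-1}}$, where $\rho=5\sqrt{kwq}$. With rank-one updates, a round costs $O(Kk^2w^2)$ arithmetic operations.

\section{Regret Analysis}\label{sec:regret}
We make two assumptions.
\begin{itemize}
\item[\textbf{B1}] The spectral radius of $D$ is less than $1$, and $x_1$ has the stationary law.
\item[\textbf{B2}] $\kappa^{-1}I\preceq\operatorname{Cov}(z_1,\dots,z_n)\preceq I$ for all $n$, and $\|\Gamma(h)\|\le e^{-|h|/\tau}$ for all $h$.
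\end{itemize}
\textbf{B1} plays the role of the bounded-context assumption in \cite{zeng}. \textbf{B2} only fixes units and names constants: under \textbf{B1} it holds for some $\kappa,\tau$ once $z$ is multiplied by a small enough number. Indeed, $\Gamma(h)$ decays geometrically, which gives the upper bounds. For the lower bound, let $\Xi$ be the matrix that stacks $A,\mu_1^\top,\dots,\mu_K^\top$. The spectral density of $z$ is at least
\[
\frac{\lambda_{\min}(Q)}{(1+\|D\|)^2}\,\Xi\Xi^\top+\operatorname{diag}(\Sigma,\sigma^2I),
\]
and this is positive definite because $\sigma>0$ and $A$ has full row rank.

Below, $\tO$ hides absolute constants and powers of $\ln(\kappa\tau mT/\delta)$.

\begin{thm}\label{thm:main}
Assume \textbf{B1}--\textbf{B2}.
\begin{enumerate}
\item[(a)] With probability at least $1-\delta$, Algorithm~\ref{alg} satisfies
\[
\Rcal(T)\le\Rcal^\star(T)+\tO\big(\kappa^2\tau^{7/3}(k+K)^3\sqrt T\big).
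\]
With $\delta=T^{-2}$, the same bound holds for $\E\,\Rcal(T)$.
\item[(b)] Every policy, even one that knows the model, satisfies with probability at least $1-\delta$
\[
\Rcal(T)\ge\Rcal^\star(T)-\tO\big(\kappa\tau^{4/3}(k+K)^{1/3}\sqrt T\big).
\]
\end{enumerate}
\end{thm}

To compare with \eqref{eq:old}, let $\Rcal^{\KF}(T)$ be the expected regret of the policy that knows the model and plays $\argmax_a\langle\E[x_t\mid y_1,\dots,y_t],\mu_a\rangle$. This is the best policy that ignores past rewards. Let $\hat x_t$ be any function of $y_1,\dots,y_t$, such as the estimate of \texttt{EMKF-Bandit}. Playing $\argmax_a\langle\hat x_t,\mu_a\rangle$ loses at most $2\max_a\|\mu_a\|\,\|x_t-\hat x_t\|$ in round $t$ \cite[Proposition~1]{zeng}. Hence
\begin{equation}\label{eq:chain}
\Rcal^\star(T)\le\Rcal^{\KF}(T)\le2\max_a\|\mu_a\|\sum_{t=1}^T\E\|x_t-\hat x_t\| .
\end{equation}

\begin{thm}\label{thm:fast}
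Under \textbf{B1}--\textbf{B2}, \texttt{Lag-UCB} with $\delta=1/2$ satisfies
\[
\E\,\Rcal(T)\le\Rcal^{\KF}(T)+\tO\big(k(\kappa\tau)^{3/2}\sqrt{KT}\big).
\]
\end{thm}

The next theorem shows that the linear term is needed, that the first inequality in \eqref{eq:chain} can be far from tight, and that $\sqrt T$ is the right order.

\begin{thm}\label{thm:lower}
Assume \textbf{B1}.
\begin{enumerate}
\item[(a)] For every instance there is $c>0$ such that $\E\|x_t-\hat x_t\|\ge c$ for every $t\ge2$, every policy, and every estimate $\hat x_t$ formed before $r_t$ is seen. If $\Sigma\succ0$ and the $\mu_a$ are not all equal, then $\Rcal^\star(T)=\Omega(T)$.
\item[(b)] There is an instance with $\Rcal^{\KF}(T)-\Rcal^\star(T)=\Omega(T)$.
\item[(c)] For every $T$ and every policy there is an instance with $d=K=2$ and $k=1$, satisfying \textbf{B2} with $\kappa=8$ and $\tau=1$, on which $\E\,\Rcal(T)\ge\Rcal^\star(T)+\sqrt T/25$.
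\end{enumerate}
\end{thm}

The stationary start in Theorem~\ref{thm:main} is a convenience. If $x_1$ has any nondegenerate Gaussian law, its density relative to the stationary law has a finite moment of some order $1+\alpha>1$. By H\"older's inequality, an event of stationary probability $\delta$ then has probability $O(\delta^{\alpha/(1+\alpha)})$. Both high-probability bounds therefore persist around the stationary value $\Rcal^\star(T)$. Knowledge of the constants can also be dispensed with for large $T$. After dividing the data by $\ln T$, any fixed stable instance eventually satisfies \textbf{B2} with $\kappa=\ln^3T$ and $\tau=\ln T$.

Three limitations remain. Algorithm~\ref{alg} enumerates $\Theta$ and plans exactly, so Theorem~\ref{thm:main} is a statistical guarantee only. We do not claim that the powers of $\kappa,\tau,k,K$ are optimal; in particular our $\sqrt T$ terms are polynomial in $K$, whereas \eqref{eq:old} displays a logarithmic dependence. Finally, \textbf{B1} excludes marginally stable dynamics, such as the row-stochastic matrices in the simulations of \cite{zeng}.

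\newpage
\appendix
\begin{center}{\Large\bf Supplementary Materials}\end{center}

\section{Preliminaries}
Constants in $O(\cdot)$ and $\asymp$ are absolute. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the Frobenius norm. Put $Z=\kappa\tau mT/\delta$. A quantity is \emph{negligible}, written $\mathrm{negl}$, if it is at most $(qZ)^ce^{-q/c}$ for an absolute constant $c$ that does not depend on $c_0$. This property is preserved by square roots and by multiplication with fixed polynomials in our parameters. Only finitely many such bounds occur, and we take $c_0$ so large that each is at most $\delta/100$.

Over $n\le T$ rounds, a deterministic policy reads $N=(k+1)n$ scalars $o=(o_1,\dots,o_N)$. Which coordinate of $z$ is read at step $i$ is determined by $o_{<i}$. Suppose that $z\sim\Ncal(0,C)$, and let $M=M(o)$ be the principal submatrix of $C$ on the coordinates read. Splitting $\R^N$ according to the arm sequence shows that the density of the observations at $o$ equals the $\Ncal(0,M(o))$ density at $o$. This density factors into the usual Gaussian conditional densities of $o_i$ given $o_{<i}$. Consequently, if $M=RR^\top$ is the Cholesky factorization, the innovations $\eta=R^{-1}o$ are independent standard normal variables, even though $R$ is random.

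\begin{lemma}\label{lem:innov}
Let $C\succeq(2\kappa)^{-1}I$, and let $E$ be symmetric with $f=2\kappa\|E\|\le1/2$. Let $E_o$ be the submatrix of $E$ on the coordinates read, and put $F=R^{-1}E_oR^{-\top}$. Write $F_{<i}$ for the leading $(i-1)\times(i-1)$ block of $F$, and $F_i=(F_{i1},\dots,F_{i,i-1})$. Define
\[
b_i=F_i(I+F_{<i})^{-1}\eta_{<i},\qquad v_i=1+F_{ii}-F_i(I+F_{<i})^{-1}F_i^\top .
\]
Then $\|F\|\le f$. Moreover, if $P_i$ and $P_i'$ are the conditional laws of $o_i$ given $o_{<i}$ under $C$ and under $C+E$, then
\[
\KL(P_i\|P_i')\asymp b_i^2+(v_i-1)^2 .
\]
\end{lemma}
\begin{proof}
The first claim follows from $\|R^{-1}\|^2\le2\kappa$. Since $M+E_o=R(I+F)R^\top$, the conditional law of $\eta_i$ is $\Ncal(0,1)$ under $C$ and $\Ncal(b_i,v_i)$ under $C+E$. The Schur complement $v_i$ lies in $[1-f,1+f]$, and the divergence equals $\frac12(b_i^2/v_i+1/v_i-1+\ln v_i)$.
\end{proof}

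\begin{lemma}\label{lem:ratio}
Let $C\succeq(2\kappa)^{-1}I$, and let $E$ be symmetric with $\|E\|_F\le1/(8\kappa q)$. Let $\Prob$ and $\Prob'$ be the laws of the observations of one policy under $C$ and under $C+E$, and let $\ell=d\Prob'/d\Prob$. Then $\E\ell^{q}\le2$ and $\E\ell^{-q}\le2$. Consequently, for every bounded $g\ge0$,
\[
\E g\le e\,\E'g+2e^{1-q}\|g\|_\infty,\qquad \E'g\le e\,\E g+2e^{1-q}\|g\|_\infty .
\]
\end{lemma}
\begin{proof}
The eigenvalues $f_i$ of $C^{-1/2}EC^{-1/2}$ satisfy $\sum_if_i^2\le1/(16q^2)$. For $|s|\le2q$, the likelihood ratio of the full vector $z$ has moment of order $s+1$ equal to
\[
\prod_i(1+f_i)^{-s/2}(1-sf_i)^{-1/2}\le\exp\Big(\tfrac12(|s|+s^2)\sum_if_i^2\Big)\le2 .
\]
Here we used $\ln(1+x)\in[x-x^2,x]$ for $|x|\le1/2$. Since $\ell$ is a conditional expectation of this ratio, Jensen's inequality gives both moment bounds. For the last claims, split according to whether $\ell<1/e$, respectively $\ell>e$, and use $\Prob(\ell<1/e)\le2e^{-q}$ and $\E[\ell\1\{\ell>e\}]\le2e^{1-q}$.
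\end{proof}

The next two lemmas are classical. We include their short proofs.

\begin{lemma}[cf.\ \cite{dms}]\label{lem:decay}
Let $M$ be a symmetric matrix indexed by coordinates of $z$. Suppose that its spectrum lies in $[(2\kappa)^{-1},2]$ and that its entries vanish between coordinates more than $H$ rounds apart. If two index sets are more than $W_0=\lceil4\kappa q\rceil H$ rounds apart, the corresponding block of $M^{-1}$ has norm at most $2\kappa e^{-q}$.
\end{lemma}
\begin{proof}
We have $M^{-1}=\frac12\sum_{j\ge0}(I-M/2)^j$ and $\|I-M/2\|\le1-1/(4\kappa)$. The terms with $j\le\lceil4\kappa q\rceil$ vanish on the block. Sum the remaining geometric series.
\end{proof}

\begin{lemma}[cf.\ \cite{kp}]\label{lem:tri}
Let $\Tcal(X)$ be the strictly lower triangular part of an $N\times N$ matrix $X$. Then $\|\Tcal(X)\|\le\lceil\log_2N\rceil\,\|X\|$.
\end{lemma}
\begin{proof}
Halving the index set repeatedly splits the triangle into $\lceil\log_2N\rceil$ levels. Each level consists of submatrices of $X$ with disjoint row sets and disjoint column sets, so it has norm at most $\|X\|$.
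\end{proof}

\begin{lemma}[\cite{aps}, Theorem 2 and Lemma 11]\label{lem:aps}
Let $(Y_i)$ be a predictable sequence of vectors and $r_i=g^\top Y_i+e_i$, where $(e_i)$ is adapted and conditionally $s$-sub-Gaussian. Put $\Lambda_n=I+\sum_{i\le n}Y_iY_i^\top$ and $\hat g_n=\Lambda_n^{-1}\sum_{i\le n}Y_ir_i$. With probability at least $1-\delta'$, for all $n$,
\[
\|\hat g_n-g\|_{\Lambda_n}\le s\sqrt{\ln\det\Lambda_n+2\ln(1/\delta')}+\|g\| .
\]
Moreover, $\sum_{i\le n}\min\{1,\|Y_i\|^2_{\Lambda_{i-1}^{-1}}\}\le2\ln\det\Lambda_n$.
\end{lemma}

\section{Proof of Theorem \ref{thm:main}}

\subsection{Regret Decomposition}
We first replace the true process by a member of $\Theta$, and the regret by a shortfall in clipped reward. Let $\theta^\circ$ be obtained from $\Gamma$ by setting the lags beyond $H$ to zero and rounding the remaining entries to the grid. We abbreviate the subscript $\theta^\circ$ to $\circ$.

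\begin{proposition}\label{prop:reduce}
We have $\theta^\circ\in\Theta$, and the laws of $(z_1,\dots,z_T)$ under the true model and under $\theta^\circ$ are at negligible total variation distance. The expected total reward of any policy changes negligibly when rewards are clipped or when one of these laws replaces the other. For any policy, outside an event of negligible probability,
\[
\Big|\Rcal(T)-\Rcal^\star(T)-\Big(U_\circ(T)-\sum_{t\le T}\bar r_t\Big)\Big|=O(\sqrt{Tq}).
\]
\end{proposition}
\begin{proof}
Let $C$ be the true covariance matrix. For every length,
\[
\|C-C_\circ\|\le\sum_h\|\Gamma(h)-\Gamma_\circ(h)\|\le(2H+1)me^{-q}+2\tau e^{-q}\le(2\kappa)^{-1},
\]
which gives \eqref{eq:class}. For length $T$, the divergence between the two Gaussian laws is $O(\kappa^2mT\|C-C_\circ\|^2)$, so Pinsker's inequality gives the claim on total variation. Under both laws each $r_t(a)$ has variance at most $2$. Hence $\sum_{t,a}\Prob(|r_t(a)|>B)$ and $\sum_{t,a}\E(|r_t(a)|-B)_+$ are negligible. The claim on expected rewards follows, since the clipped total is bounded by $TB$.

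Let $\Phi=\sum_t\max_a\langle x_t,\mu_a\rangle$. Then
\[
\Rcal(T)=\Phi-\sum_tr_t+\sum_t\omega_t(a_t),\qquad |\Rcal^\star(T)-\E\Phi+U_\circ(T)|\le\mathrm{negl}.
\]
The variable $\Phi$ is a $\sqrt T$-Lipschitz function of the Gaussian vector $(\langle x_t,\mu_a\rangle)_{t,a}$, whose covariance is at most $I$ by \textbf{B2}. Also $\sum_t\omega_t(a_t)\sim\Ncal(0,\sigma^2T)$ with $\sigma\le1$. By Gaussian concentration, each of the two is within $\sqrt{2Tq}$ of its mean with probability at least $1-2e^{-q}$. Finally, no reward is clipped outside an event of negligible probability.
\end{proof}

\subsection{Value Deviation}
Fix $\theta\in\Theta$ and a horizon $n\le T$, and write $U=U_\theta$. Clearly $|U(i)-U(i')|\le B|i-i'|$. Let $\Hcal_t$ be the history at the end of round $t$. Let $V_t$ be the optimal expected clipped reward in rounds $t+1,\dots,n$ given $\Hcal_t$. We show that $V_t$ stays close to the value $U(n-t)$ of starting with no information. Set
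\[
W=\lceil10\kappa qm^{1/3}H^{4/3}\rceil\ge W_0\ge H,\qquad S=28WB .
\]

\begin{proposition}\label{prop:span}
Under $\theta$ and any deterministic policy, $\E\big(|V_t-U(n-t)|-S\big)_+$ is negligible for every $0\le t\le n$.
\end{proposition}
\begin{proof}
One may wait for $H$ rounds and then start afresh, because $(z_s)_{s>t+H}$ is independent of $\Hcal_t$. Thus, for every $t$ and every history,
\begin{equation}\label{eq:vlow}
V_t\ge U(n-t)-2HB .
\end{equation}
For the upper bound put $t'=t+3W$. If $t'\ge n$, then $V_t-U(n-t)\le6WB\le S$, so assume $t'<n$. Let $\pi$ follow the given policy through round $t$ and the optimal policy afterwards. This does not change the law of $V_t$. Let $\Prob$ be the law of the observations of $\pi$ under $\theta$. By \eqref{eq:vlow},
\[
X=V_{t'}-U(n-t')+2HB\in[0,4TB].
\]
Since $V_t\le3WB+\E[V_{t'}\mid\Hcal_t]$ and $U(n-t')\le U(n-t)+3WB$, we have
\begin{equation}\label{eq:vX}
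V_t-U(n-t)\le6WB+\E[X\mid\Hcal_t].
\end{equation}

\emph{Step 1: a slowly rotated process.} Let $\zeta$ and $z$ be independent processes with law $\theta$. Let $\phi_s=0$ for $s\le t$ and $\phi_s=\pi/2$ for $s\ge t+W$, with linear interpolation in between. Define
\[
z_s'=\zeta_s\cos\phi_s+z_s\sin\phi_s ,
\]
and let $\Prob'$ be the law of the observations of the policy $\pi$ run on $z'$. The covariance of $z'$ is $C'=D_1C_\theta D_1+D_2C_\theta D_2$, with diagonal matrices that satisfy $D_1^2+D_2^2=I$. So $C'$ satisfies \eqref{eq:class} and vanishes beyond lag $H$. The difference $E=C'-C_\theta$ has blocks
\[
E_{ss'}=\big(\cos(\phi_s-\phi_{s'})-1\big)\Gamma_\theta(s-s').
\]
For $|s-s'|\le H$, the scalar factor is at most $1.24H^2/W^2$ in absolute value. At each such lag it is nonzero for at most $2W$ pairs. Also $\sum_h\|\Gamma_\theta(h)\|_F^2\le4m$, because every row of $C_\theta$ has norm at most $2$. Therefore
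\begin{equation}\label{eq:rot}
\|E\|_F^2\le13mH^4/W^3\le(8\kappa q)^{-2}.
\end{equation}

\emph{Step 2: on the rotated process the history gives no advantage.} Condition on $\zeta$. The history through round $t$ is then fixed. Each coordinate of $z'$ that $\pi$ reads later can be computed from the same coordinate of $z$. Hence the later arms are those of a legitimate policy for $(z_s)_{s>t}$ that starts with no information, and their expected clipped reward on $z$ is at most $U(n-t)$. Since $z'=z$ after round $t'$, every event $\Ecal$ determined by $\Hcal_t$ satisfies
\begin{equation}\label{eq:follow}
\E'\Big[\1_\Ecal\sum_{s>t'}\bar r_s\Big]\le\Prob(\Ecal)\big(U(n-t)+3WB\big)\le\Prob(\Ecal)\big(U(n-t')+6WB\big).
\end{equation}
Here we used $\Prob'(\Ecal)=\Prob(\Ecal)$.

\emph{Step 3: the rotation is forgotten by round $t'$.} Apply Lemma~\ref{lem:innov} with base covariance $C'$ and perturbation $-E$. Let $i$ be a step in a round after $t'$, and let $M_{\le i}$ be the leading $i\times i$ block of $M$. Row $i$ of $R^{-1}$ is the last row of $M_{\le i}^{-1}$, multiplied by $R_{ii}\le\sqrt2$ and padded with zeros. The matrix $E$ is supported on rounds up to $t+W+H$, which lie more than $W_0$ rounds before step $i$. By Lemma~\ref{lem:decay}, row $i$ of $F$ has norm at most
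\[
\sqrt2\cdot2\kappa e^{-q}\cdot\|E\|\cdot\sqrt{2\kappa}\le2\sqrt\kappa\,e^{-q}.
\]
The conditional divergence at step $i$ is therefore $O\big(\kappa e^{-2q}(1+\|\eta\|^2)\big)$, and $\E'\|\eta\|^2=N$.

Let $\Prob''$ be the law that agrees with $\Prob'$ through round $t'$ and uses the conditional laws of $\Prob$ afterwards. By the chain rule and Pinsker's inequality, $\Prob''$ is at negligible total variation distance from $\Prob'$. By construction, $\E''[\1_\Ecal\sum_{s>t'}\bar r_s]=\E'[\1_\Ecal V_{t'}]$. Together with \eqref{eq:follow} this gives
\[
\E'[\1_\Ecal X]\le8WB\,\Prob(\Ecal)+\mathrm{negl}.
\]

\emph{Step 4: back to the original law.} Since $X\ge0$, Lemma~\ref{lem:ratio} and \eqref{eq:rot} give $\E[\1_\Ecal X]\le8eWB\,\Prob(\Ecal)+\mathrm{negl}$. By \eqref{eq:vX} and $6+8e<28$,
\[
\E\big[\1_\Ecal\big(V_t-U(n-t)-S\big)\big]\le\mathrm{negl}.
\]
Take $\Ecal=\{V_t-U(n-t)>S\}$ and combine with \eqref{eq:vlow}.
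\end{proof}

\begin{proposition}\label{prop:conseq}
Let $\theta\in\Theta$, $1\le n\le T$ and $G=\sum_{t\le n}\bar r_t$. Under $\theta$ the following hold.
\begin{enumerate}
\item[(i)] $U(n)\le U(t)+U(n-t)+2S$ for $0\le t\le n$.
\item[(ii)] The optimal policy has $\E(G-U(n))^2=O(S^2n)$.
\item[(iii)] Every policy has $G\le U(n)+O(S\sqrt{nq})$ outside an event of negligible probability.
\end{enumerate}
\end{proposition}
\begin{proof}
Under the optimal policy, $U(n)=\E\sum_{s\le t}\bar r_s+\E V_t$. Part (i) follows from Proposition~\ref{prop:span}.

For the other parts, condition on the internal randomness of the policy, and put $\xi_t=\bar r_t+V_t-V_{t-1}$. Then $G-U(n)=\sum_t\xi_t$ and $|\xi_t|\le2TB$. Also $\E[\xi_t\mid\Hcal_{t-1}]\le0$, with equality for the optimal policy. Since
\[
|\xi_t|\le2B+|V_t-U(n-t)|+|V_{t-1}-U(n-t+1)|,
\]
Proposition~\ref{prop:span} shows that $u_t=(|\xi_t|-3S)_+$ has negligible mean. Thus $\E\xi_t^2\le9S^2+4TB\,\E u_t=O(S^2)$, and (ii) follows from the orthogonality of martingale differences.

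For (iii), let $\tilde\xi_t$ be $\xi_t$ clipped to $[-3S,3S]$. Then
\[
\sum_t\xi_t\le\sum_t\big(\tilde\xi_t-\E[\tilde\xi_t\mid\Hcal_{t-1}]\big)+\sum_t\big(u_t+\E[u_t\mid\Hcal_{t-1}]\big).
\]
By the Azuma--Hoeffding inequality, the first sum is $O(S\sqrt{nq})$ with probability at least $1-e^{-q}$. By Markov's inequality, the second exceeds $1$ with negligible probability.
\end{proof}

\subsection{Estimation Deviation}
In the rest of this section Algorithm~\ref{alg} runs on data generated by $\theta^\circ$, as Proposition~\ref{prop:reduce} permits. The values of $z$ in the exploration phase and in the $J$ blocks are then independent. We assume $n_0\le T$ until the last subsection.

The covariance between two different arms in the same round never appears in a matrix $M_\theta$. We call these entries \emph{invisible} and all other entries \emph{visible}. Let $\Dcal$ be the space of sequences $\Delta=(\Delta(h))_{|h|\le H}$ of $m\times m$ matrices with $\Delta(-h)=\Delta(h)^\top$ whose invisible entries are zero. Give it the norm $\|\Delta\|^2=\sum_h\|\Delta(h)\|_F^2$. Its dimension is at most $p$. Let $\Delta_\theta\in\Dcal$ be the visible part of $\theta-\theta^\circ$, and put $\varrho^2=768K^2\beta/n_0$. From $\beta\le6Hm^2q$ and $L\le2\sqrt T/m$ we get
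\begin{equation}\label{eq:rho}
\varrho^2\le\frac{m}{128\,\kappa^2Hq^2\sqrt T},\qquad \sqrt L\,\varrho\le\frac1{8\kappa q}.
\end{equation}
For a deterministic policy $\pi$ of horizon $L$, let $p_\theta^\pi$ be the density of its observations under $\theta$. Define the Hellinger distance $\hel(\theta,\pi)$ by $\hel(\theta,\pi)^2=\int(\sqrt{p^\pi_\theta}-\sqrt{p^\pi_\circ})^2$.

\begin{proposition}\label{prop:mle}
Outside an event of negligible probability:
\begin{enumerate}
\item[(i)] $\theta^\circ\in\Theta_0$, and $\|\Delta_\theta\|\le\varrho$ for all $\theta\in\Theta_0$;
\item[(ii)] for all $j\le J$, $\theta^\circ\in\Theta_j$ and $\sum_{i<j}\hel(\theta_j,\pi_i)^2\le3\beta$.
\end{enumerate}
\end{proposition}
\begin{proof}
Each likelihood ratio $\exp(\Lcal_j(\theta)-\Lcal_j(\theta^\circ))$, $0\le j\le J$, has mean one. By Markov's inequality, all of them are at most $e^\beta$ except with probability $(J+1)|\Theta|e^{-\beta}$. On this event $\theta^\circ$ belongs to every $\Theta_j$, including $\Theta_0$.

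Fix a visible entry at lag $h$, with $|h|\le H$. At least $n_0/2$ pairs of rounds $(t+h,t)$ lie in the exploration phase. In each pair, the two relevant coordinates are both read with probability at least $K^{-2}$. These events are independent if $h=0$. If $h\ne0$, they are independent within each parity class of $\lfloor t/|h|\rfloor$. A Chernoff bound for the larger class shows that at least $n_0/(8K^2)$ of them occur, except with probability $\exp(-n_0/(32K^2))\le e^{-q}$. After a union bound over entries, the matrices of the exploration phase satisfy
\[
\|M_\theta-M_\circ\|_F^2\ge\frac{n_0}{8K^2}\|\Delta_\theta\|^2\qquad\text{for all }\theta .
\]
Condition on such an arm sequence. Put $\bar M=(M_\theta+M_\circ)/2\preceq2I$ and $\Upsilon=\frac12\bar M^{-1/2}(M_\theta-M_\circ)\bar M^{-1/2}$. A Gaussian integral gives
\[
\E\,e^{(\Lcal_0(\theta)-\Lcal_0(\theta^\circ))/2}=\frac{(\det M_\theta\det M_\circ)^{1/4}}{(\det\bar M)^{1/2}}=\det(I-\Upsilon^2)^{1/4}\le\exp\Big(-\frac{\|M_\theta-M_\circ\|_F^2}{64}\Big).
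\]
If $\|\Delta_\theta\|>\varrho$, the right side is at most $e^{-3\beta/2}$, so $\Prob(\theta\in\Theta_0)\le e^{-\beta}$. A union bound over $\Theta$ proves (i).

Given the past, the square root of the likelihood ratio of block $i$ has mean $1-\hel(\theta,\pi_i)^2/2$. Hence
\[
\E\exp\Big(\tfrac12\big(\Lcal_j(\theta)-\Lcal_j(\theta^\circ)\big)+\tfrac12\sum_{i<j}\hel(\theta,\pi_i)^2\Big)\le1 .
\]
Except with probability $J|\Theta|e^{-\beta}$, the exponent is at most $\beta$ for all $j$ and $\theta$. Since $\Lcal_j(\theta_j)\ge\Lcal_j(\theta^\circ)-\beta$, part (ii) follows.
\end{proof}

\subsection{Linearization}
A filter that remembers $H$ rounds has $K^H$ sets of gains, one for each recent arm sequence. The next proposition shows that, near $\theta^\circ$, all their errors are governed by the single vector $\Delta_\theta$. Put
\[
\gamma=m\sqrt{mL/T}+e^{-q/2}.
\]

\begin{proposition}\label{prop:lin}
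For each deterministic policy $\pi$ of horizon $L$ there is a positive semidefinite quadratic form $\|\cdot\|_\pi^2$ on $\Dcal$ with the following properties. First, $\|\Delta\|_\pi^2\le mL\|\Delta\|^2/\varrho^2$ for all $\Delta\in\Dcal$. Second, every $\theta\in\Theta$ with $\|\Delta_\theta\|\le\varrho$ satisfies
\[
\hel(\theta,\pi)=O(\|\Delta_\theta\|_\pi+\gamma),\qquad\|\Delta_\theta\|_\pi=O(\hel(\theta,\pi)+\gamma).
\]
\end{proposition}
\begin{proof}
Let $E_\Delta$ be the block Toeplitz matrix of $\Delta$ over $L$ rounds. Then
\begin{equation}\label{eq:toep}
\|E_\Delta\|_F\le\sqrt L\,\|\Delta\|,\qquad\|E_\Delta\|\le\sum_h\|\Delta(h)\|\le\sqrt{2H+1}\,\|\Delta\| .
\end{equation}
Define $F$ as in Lemma~\ref{lem:innov}, with $C=C_\circ$ and $E=E_\Delta$. It is linear in $\Delta$, while $R$ and $\eta$ do not depend on $\Delta$. Hence
\[
\|\Delta\|_\pi^2=\E_\circ^\pi\Big[\|\Tcal(F)\eta\|^2+\sum_iF_{ii}^2\Big]
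\]
is a positive semidefinite quadratic form. The first property follows from $\|F\|_F\le2\kappa\sqrt L\|\Delta\|\le\|\Delta\|/\varrho$, together with $\E\|\eta\|^2=N$ and $N+1\le mL$.

Now take $\Delta=\Delta_\theta$ with $\|\Delta\|\le\varrho$. The matrices $C_\theta$ and $C_\circ+E_\Delta$ differ only in invisible entries, so they give the same law of observations. By \eqref{eq:rho} and \eqref{eq:toep}, Lemmas~\ref{lem:innov} and~\ref{lem:ratio} apply, and $f=2\kappa\|E_\Delta\|$ satisfies
\[
qf\le1/4,\qquad q^2f^2\le m/\sqrt T .
\]
Write $b=\Psi\eta$, where $\Psi$ is strictly lower triangular with rows $F_i(I+F_{<i})^{-1}$. Multiplying row $i$ by $I+F_{<i}$ shows that
\[
\Psi=\Tcal(F-\Psi F).
\]
Since $\lceil\log_2N\rceil\le q$, Lemma~\ref{lem:tri} gives $\|\Psi\|\le qf(1+\|\Psi\|)$, and so $\|\Psi\|\le2qf$. A second application gives $\|\Psi-\Tcal(F)\|\le2q^2f^2$. Also $|v_i-1-F_{ii}|\le2f^2$. These bounds hold on every path, however the arms were chosen. By Minkowski's inequality,
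\[
\Big|\Big(\E_\circ^\pi\sum_i\big[b_i^2+(v_i-1)^2\big]\Big)^{1/2}-\|\Delta\|_\pi\Big|\le3q^2f^2\sqrt N\le3\gamma .
\]
By Lemma~\ref{lem:innov} and the chain rule, the expectation on the left is within constant factors of $\KL=\KL(p^\pi_\circ\|p^\pi_\theta)$.

It remains to compare $\KL$ with $\hel^2=\hel(\theta,\pi)^2$. We always have $\hel^2\le\KL$. Conversely, put $\ell=p_\theta^\pi/p_\circ^\pi$, so that $\KL=\E_\circ^\pi[\ell-1-\ln\ell]$. On $\{\ell\ge1/e\}$ the integrand is $O((\sqrt\ell-1)^2)$. On $\{\ell<1/e\}$ it is at most $\ell^{-1}\le e^{1-q}\ell^{-q}$. Lemma~\ref{lem:ratio} now gives $\KL=O(\hel^2+e^{-q})$, which completes the proof.
\end{proof}

\begin{proposition}\label{prop:sum}
On the event of Proposition~\ref{prop:mle}, $\sum_{j\le J}\hel(\theta_j,\pi_j)^2=O\big(pq(\beta+m^3)\big)$.
\end{proposition}
\begin{proof}
Let $\mathcal I_j$ be the matrix of $\|\cdot\|_{\pi_j}^2$ in an orthonormal basis of $\Dcal$, and put $\Omega_j=\varrho^{-2}I+\sum_{i<j}\mathcal I_i$. Since $JL\le T$, we have $J\gamma^2=O(m^3)$. Propositions~\ref{prop:mle} and~\ref{prop:lin} give
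\[
\|\Delta_{\theta_j}\|_{\Omega_j}^2\le1+O\Big(\sum_{i<j}\hel(\theta_j,\pi_i)^2+J\gamma^2\Big)=O(\beta+m^3).
\]
Let $\lambda_j=\|\Omega_j^{-1/2}\mathcal I_j\Omega_j^{-1/2}\|$, so that $\|\Delta\|_{\pi_j}^2\le\lambda_j\|\Delta\|_{\Omega_j}^2$. Using Proposition~\ref{prop:lin} again, and $\hel^2\le2$,
\[
\hel(\theta_j,\pi_j)^2=O\big((\beta+m^3)\min\{1,\lambda_j\}+\gamma^2\big).
\]
Finally, $\min\{1,\lambda_j\}\le2\ln(1+\lambda_j)\le2\ln(\det\Omega_{j+1}/\det\Omega_j)$. Since $\Omega_{J+1}\preceq(1+mT)\Omega_1$, these terms sum to at most $2p\ln(1+mT)\le2pq$.
\end{proof}

\subsection{Block Regret Bound}
\begin{proposition}\label{prop:block}
Let $\theta\in\Theta$ satisfy $\|\Delta_\theta\|\le\varrho$, and let $G$ be the clipped reward of $\pi_\theta$ over $L$ rounds. Then
\[
\operatorname{Var}_\circ(G)=O(S^2L),\qquad U_\theta(L)-\E_\circ G\le O\big(S\sqrt L\;\hel(\theta,\pi_\theta)\big).
\]
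\end{proposition}
\begin{proof}
Let $g=G-U_\theta(L)$, so that $\E_\theta g=0$ and $|g|\le2LB$. Proposition~\ref{prop:conseq}(ii) gives $\E_\theta g^2=O(S^2L)$. Lemma~\ref{lem:ratio}, applied to $C_\circ$ and $E_{\Delta_\theta}$, then gives $\E_\circ g^2=O(S^2L)$. This proves the first claim. By the Cauchy--Schwarz inequality,
\[
U_\theta(L)-\E_\circ G=\int g\,(p_\theta^{\pi_\theta}-p_\circ^{\pi_\theta})\le\hel(\theta,\pi_\theta)\sqrt{2\E_\theta g^2+2\E_\circ g^2}.\qedhere
\]
\end{proof}

\subsection{Total Regret Bound}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
We have $S=\tO(\kappa\tau^{4/3}m^{1/3})$. Part (b) therefore follows from Proposition~\ref{prop:reduce} and from Proposition~\ref{prop:conseq}(iii) with $\theta=\theta^\circ$ and $n=T$.

For part (a), Proposition~\ref{prop:reduce} shows that it suffices to bound $U_\circ(T)-\sum_t\bar r_t$ under $\theta^\circ$. If $n_0>T$, this difference is at most $2BT\le2Bn_0$, which is within the stated bound. Assume $n_0\le T$.

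Condition on an exploration phase for which Proposition~\ref{prop:mle}(i) holds. Let $G_j$ be the clipped reward in block $j$, and let $\bar G_j$ be its mean given the earlier blocks. The martingale differences $G_j-\bar G_j$ are bounded by $2LB$. By Proposition~\ref{prop:block}, their conditional variances are $O(S^2L)$. Bernstein's inequality for martingales gives, with probability at least $1-e^{-q}$,
\[
\sum_j(\bar G_j-G_j)\le O\big(S\sqrt{Tq}+LBq\big).
\]
On the event of Proposition~\ref{prop:mle}, the choice of $\theta_j$ ensures $U_\circ(L)\le U_{\theta_j}(L)$. Propositions~\ref{prop:block} and~\ref{prop:sum} and the Cauchy--Schwarz inequality then yield
\[
\sum_j\big(U_\circ(L)-\bar G_j\big)\le O\Big(S\sqrt L\sum_j\hel(\theta_j,\pi_j)\Big)\le O\Big(S\sqrt{Tpq(\beta+m^3)}\Big).
\]
Repeated use of Proposition~\ref{prop:conseq}(i) gives
\[
U_\circ(T)\le JU_\circ(L)+2JS+B(T-JL).
\]
There are $T-JL\le n_0+(J+1)H+L$ rounds outside the blocks, and each has clipped reward at least $-B$. Adding these estimates,
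\[
U_\circ(T)-\sum_t\bar r_t\le O\Big(Bn_0+JS+LBq+S\sqrt{Tpq(\beta+m^3)}\Big).
\]
Recall that $J\le m\sqrt T$ and $p,\beta=\tO(\tau m^2)$. The four terms are respectively $\tO(\sqrt T)$ times
\[
\kappa^2\tau^2m^3,\qquad\kappa\tau^{4/3}m^{4/3},\qquad1,\qquad\kappa\tau^{7/3}m^{17/6}.
\]
The excluded events have negligible total probability, which proves the high-probability bound.

For the expectation, take $\delta=T^{-2}$ and note that $\E\,\Rcal(T)^2=O(KT^2)$. By the Cauchy--Schwarz inequality, the failure event contributes $O(\sqrt K)$.
\end{proof}

\section{Proof of Theorem \ref{thm:fast}}
The difference $\E\,\Rcal(T)-\Rcal^{\KF}(T)$ is the difference between the expected total rewards of two fixed policies. By Proposition~\ref{prop:reduce} we may evaluate both under $\theta^\circ$. The rounds $t<w$ contribute $O(B\min\{w,T\})=O(B\sqrt{wT})$, so consider $t\ge w$.

Write $\E[r_t(a)\mid Y_t]=g_a^\top Y_t$. By stationarity, $g_a$ does not depend on $t$. By \eqref{eq:class}, $g_a^\top Y_t$ has variance at most $2$ and $\|g_a\|^2\le4\kappa$. The residual $r_t(a)-g_a^\top Y_t$ is Gaussian, has variance at most $2$, and is independent of $Y_t$.

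We first bound the benchmark. Let $M$ be the covariance of $y_{1:t}$, and let $u$ be its covariance with $r_t(a)$. Then $\E[r_t(a)\mid y_{1:t}]=u^\top M^{-1}y_{1:t}$. The vector $u$ has norm at most $2$ and is supported on rounds $t-H,\dots,t$. By Lemma~\ref{lem:decay}, the coefficients on rounds up to $t-w$ have negligible norm. So this predictor is at negligible $L^2$ distance from a function of $Y_t$, and hence from its projection $g_a^\top Y_t$. A policy that ignores rewards therefore earns at most $\E\max_ag_a^\top Y_t+\mathrm{negl}$ in round $t$.

Next we bound the loss of \texttt{Lag-UCB}. The windows seen by one learner are more than $H$ rounds apart, so they are independent. Each learner thus faces a correctly specified linear bandit, and $\E r_t=\E g_{a_t}^\top Y_t$.

Outside an event of negligible probability, all coordinates of all $y_t$ and all the values $g_a^\top Y_t$ lie in $[-B,B]$. In that case $\ln\det\Lambda_a\le kw\ln(1+TB^2)\le kwq$. Apply Lemma~\ref{lem:aps} to each learner and arm, with $s=\sqrt2$ and $\delta'=e^{-q}$. Outside a further negligible event, $\|\hat g_a-g_a\|_{\Lambda_a}\le\rho$ at all times. The selection rule and $B\le\rho$ then give
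\[
\max_ag_a^\top Y_t-g_{a_t}^\top Y_t\le2\rho\min\big\{1,\|Y_t\|_{\Lambda_{a_t}^{-1}}\big\}.
\]
There are $K(w+H)$ pairs of a learner and an arm. By the Cauchy--Schwarz inequality and the second part of Lemma~\ref{lem:aps}, these gaps sum to at most
\[
2\rho\sqrt{T\cdot K(w+H)\cdot2kwq}=\tO\big(k(\kappa\tau)^{3/2}\sqrt{KT}\big).
\]
The sum of the gaps has second moment $O(KT^2)$, so the excluded events contribute negligibly to its mean. \qed

\section{Proof of Theorem \ref{thm:lower}}
(a) Let $t\ge2$. Condition on $y_t$, on the internal randomness of the policy, and on all variables of earlier rounds, including $x_{t-1}$. Then $x_t\sim\Ncal(u_t,P)$, where $u_t$ is a fixed linear function of $(x_{t-1},y_t)$ and
\[
P=Q-QA^\top(AQA^\top+\Sigma)^{-1}AQ .
\]
This matrix has rank at least $d-k>0$. Projecting on its top eigenvector gives $\E\|x_t-\hat x_t\|\ge\sqrt{2\|P\|/\pi}$.

The same conditioning shows that the expected regret in round $t$ is at least
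\[
\E\big[\max_a\langle x_t,\mu_a\rangle-\max_a\langle u_t,\mu_a\rangle\big].
\]
This number depends neither on the policy nor, by stationarity, on $t$. If $\Sigma\succ0$, then $P\succ0$. If moreover the $\mu_a$ are not all equal, the convex function $x\mapsto\max_a\langle x,\mu_a\rangle$ is not affine. Jensen's inequality is then strict, so the number is positive.

\medskip
(b) Take $d=K=2$, $A=(1,0)$, $D=\operatorname{diag}(0,1/2)$, $Q=I$, $\Sigma=\sigma^2=1$ and $\mu_1=-\mu_2=(0,1)^\top$. The observations are independent of the rewards, so the Kalman filter policy earns zero in expectation.

Now let $s_t=r_t$ if $a_t=1$, and $s_t=-r_t$ otherwise. Then $s_t$ is the second coordinate $x_{t,2}$ of the context plus independent standard normal noise. Consider the policy that pulls arm $1$ in round $t+1$ exactly when $s_t>0$. In each round after the first it earns
\[
\E[x_{t+1,2}\operatorname{sign}(s_t)]=\tfrac12\E[x_{t,2}\operatorname{sign}(s_t)],
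\]
which is a positive constant.

\medskip
(c) Take $D=0$, $Q=I/4$, $A=(1,0)$, $\Sigma=0$, $\sigma^2=1/4$, $\mu_2=0$ and $\mu_1=\pm(\alpha,0)^\top$, where $\alpha=1/(2\sqrt T)$. The $z_t$ are independent, and their covariance has spectrum in $[1/8,1]$. So \textbf{B2} holds with $\kappa=8$ and $\tau=1$. In each of the two instances the sign of $y_t$ identifies the best arm, so $\Rcal^\star(T)=0$. Pulling the other arm costs $\alpha|y_t|$.

The divergence between the two laws of the whole history is at most $T\,\E(2\alpha y_1)^2/(2\sigma^2)=1/2$. Their total variation distance is therefore at most $1/2$. The observation $y_t$ is independent of the past, and given $y_t\ne0$ the two instances have different best arms. Hence the two conditional error probabilities in round $t$ sum to at least $1/2$. The average of the two expected regrets is then at least
\[
\tfrac14T\alpha\,\E|y_1|=\frac{\sqrt T}{16}\sqrt{\frac2\pi}\ge\frac{\sqrt T}{25},
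\]
and one of the two instances attains this bound. \qed

\end{document}
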